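# Quickest Detection of Attacks Against Correlated Equilibria with Limited Communication: A Classification for Two Defenders

Claude

*Autonomous unpublished manuscript*

## Abstract

A compromised mediator can change the correlation between its recommendations without changing the law of what any single player sees. The players must then talk to each other to detect the attack, and we determine how much.

A finite game is played repeatedly under a known correlated equilibrium, and two cooperating players observe private, possibly noisy signals with a known law. Under an honest mediator their mean time between false alarms must be at least $\gamma$, and they may send on average $k$ short messages per $\gamma$ rounds. For every such game and all $1\le k\le\gamma$, we find the minimax damage of an adaptive attack up to game-dependent constants. There are eight regimes, and six linear programs decide which one applies. If each message has unit cost, the optimal sum of damage and communication has order $\gamma$, $\gamma^{2/3}/\log^{1/3}\gamma$, $\sqrt\gamma$, $\sqrt{\gamma/\log\gamma}$, $\gamma^{1/3}$ or $1$.

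The lower bounds rest on an inequality between Fisher information and communication that holds for every finite two-party distribution. For more than two defenders, the classification is complete when the support of the honest signals is a product set.

## 1 Introduction

A correlated equilibrium (CE) is implemented by a mediator who tells each player privately what to do (Aumann 1987). Its advantage over independent play comes from the dependence between these recommendations, which is exactly what a single player cannot see.

Kazari, Kanellopoulos and Dán (2025) introduced the problem of detecting a compromised mediator. Their defender is one player who observes her own loss in every round, so she can run a CUSUM test alone. Often the loss is not visible in this way. Payoffs may be delayed, the harm may fall on a third party, or the quantity of interest may be the gain from a deviation that was never played. An adversary can then do damage at a constant rate while every player's observations keep their honest law. Pooling all observations is the obvious remedy, but it requires communication in every round.

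This paper determines the trade-off between false alarms, communication and damage. The contributions are as follows.

- For two cooperating defenders, any finite game, any CE and any memoryless signal structure, we determine the order of the minimax damage (Theorem 1). The protocols withstand adaptive adversaries. The matching attacks are i.i.d. over a fixed window.
- We prove that a two-party transcript carries only a constant amount of Fisher information per bit about any perturbation that preserves the marginals (Proposition 3). The constant is uniform enough to cover perturbations that leave the support. One inequality thus gives lower bounds of both gap-Hamming and set-disjointness type.
- For any number of defenders, we obtain a complete classification when the honest signals have product support, and a partial one otherwise (Theorem 2).

For a single observer, damage of order $\sqrt\gamma$ is familiar from change detection against covert adversaries (Ramtin, Nain and Towsley 2026) and from covert control (Santi, Chen and Gündüz 2027). That law is one of the eight regimes here. Hines and Larson (2012) and Gauthier, Bach and Jordan (2026) test equilibrium conditions from observed play, without a communication constraint. Classical decentralized change detection (Veeravalli 2001; Mei 2005) limits communication, but its sensors are independent, so the change is visible in the marginals.

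Closest to our lower bounds is the work of Hadar, Liu, Polyanskiy and Shayevitz (2019). They bound the interactive communication needed to test against independence and to estimate binary and Gaussian correlations, and they recover the gap-Hamming bound of Chakrabarti and Regev (2012). Embedding the binary case coordinate by coordinate requires a $2\times2$ block in the support. Equilibria need not have one: the support of the toy example of Kazari et al. is a six-cycle. Barnes, Han and Özgür (2020) bound Fisher information by communication when the parties hold independent samples.

Our proof uses the prefix–suffix conditioning of Barak, Braverman, Chen and Rao (2013), which also underlies the XOR lemma of Yu (2022), and a cut-and-paste step in the spirit of Bar-Yossef, Jayram, Kumar and Sivakumar (2004). A related direct sum for gap-majority problems, due to Sawettamalya and Yu, is credited here from memory and is not used. The quantity that we show to be superadditive is the squared distance from a score to the sums of local functions.

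Section 2 collects background and Section 3 defines the game. Section 4 states the results and describes the protocols. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Correlated Equilibrium

Let $\mathcal A$ be the finite set of action profiles of a game with utilities $u^i$. A distribution $\pi\in\Delta(\mathcal A)$ is a CE if no player gains in expectation by replacing her recommendation $a^i$ with some function of $a^i$ when $a\sim\pi$. Equilibrium explains why the players obey. The results below hold for any $\pi$.

### 2.2 CUSUM and Transcripts

The CUSUM statistic of a sequence $(z_t)$ is $R_0=0$, $R_t=(R_{t-1}+z_t)^+$ (Page 1954). It dominates every sum of consecutive terms ending at $t$. If the $z_t$ are independent and centered, with variance at most $\varsigma^2$, Kolmogorov's inequality gives

$$P\big(\max_{t\le n}R_t>h\big)\le 4n\varsigma^2/h^2. \tag{1}$$

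In a deterministic protocol, the inputs that produce a given transcript form a *rectangle*, that is, a product of one set for each party (Kushilevitz and Nisan 1997). Entropy $H$ and mutual information $I$ are in nats.

## 3 Problem Formulation

### 3.1 Attack and Defense Model

In round $t$ the mediator selects a profile $a_t$ and the players obey. An honest mediator draws $a_t\sim\pi$ independently. Players $1,\dots,N$ are the *defenders*, and the game may have other players too. A signal vector $O_t=(O^1_t,\dots,O^N_t)$ is drawn from a known kernel $K(\cdot\mid a_t)$ on a finite product set. Defender $i$ sees only $O^i_t$, which may contain her recommendation, her payoff or sensor readings.

For $\tau\in\Delta(\mathcal A)$, let $p_\tau$ be the resulting law of the signal vector and $p^i_\tau$ its marginals. Put $p=p_\pi$ and $(K\phi)(a)=\sum_oK(o\mid a)\phi(o)$.

The loss is a function $v:\mathcal A\to\mathbb R$ with $v(\pi)=0$, where $v(\tau)=\sum_a\tau(a)v(a)$. Kazari et al. take $v=\mathbb E_\pi u^1-u^1$. Other choices are the loss of welfare, the indicator of a collision that never occurs under $\pi$, or the gain from a deviation whose incentive constraint is tight.

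After each round, each defender may stay silent, broadcast one letter of a fixed finite alphabet, or raise the alarm. She decides from her own signals, the earlier messages and her coins. The defenders follow the agreed protocol.

### 3.2 Attacker–Defender Game

**Defenders' strategy.** Let $T$ be the round of the first alarm and $M$ the number of messages sent up to $T$. For $1\le k\le\gamma$, a protocol is *admissible* if, under the honest mediator,

$$\gamma\le\mathbb E[T]<\infty,\qquad \mathbb E[M]\le\frac k\gamma\,\mathbb E[T].$$

**Adversary's strategy.** The adversary fixes rounds $\nu\le\nu'$ with $P(T\ge\nu)>0$. In rounds $\nu,\dots,\nu'$ it chooses $a_t$ by any randomized rule. It knows the protocol and the entire past, but not the coins that have yet to be tossed.

**Cost function.** Conditioning as in Pollak (1985), define the minimax damage

$$D(\gamma,k)=\inf_{\text{admissible protocols}}\ \sup_{\text{attacks}}\ \mathbb E\Big[\sum_{t=\nu}^{T\wedge\nu'}v(a_t)\ \Big|\ T\ge\nu\Big].$$

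No minimum per-round impact is imposed on the adversary. Throughout, $\lambda=\log(e\gamma/k)$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ hide positive constants that depend only on $(K,\pi,v)$ and the message alphabet, unless stated otherwise.

## 4 Best Response Characterization

Attacks are classified by which features of $p$ they preserve. For $N=2$, the *support graph* is the bipartite graph on the two signal alphabets whose edges are the pairs in $\operatorname{supp}p$.

**Definition 1.** Consider the following polytopes of distributions $\tau\in\Delta(\mathcal A)$.

| Class | Preserves | Condition |
|---|---|---|
| $\mathcal D_J$ | joint law | $p_\tau=p$ |
| $\mathcal D_M$ | marginals | $p^i_\tau=p^i$ for all $i$ |
| $\mathcal D_S$ | support | $p_\tau\ll p$ |
| $\mathcal D_{MS}$ | marginals and support | $\tau\in\mathcal D_M\cap\mathcal D_S$ |
| $\mathcal D_C$ (for $N=2$) | components | every pair in $\operatorname{supp}p_\tau$ lies within one component of the support graph |
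| $\mathcal D_L$ | local supports | $p^i_\tau\ll p^i$ for all $i$ |

A class is *harmful* if it contains a $\tau$ with $v(\tau)>0$, and *safe* otherwise.

Each class can be tested by one linear program. The inclusions are $\mathcal D_J\subseteq\mathcal D_{MS}$, $\mathcal D_M\subseteq\mathcal D_L$ and $\mathcal D_S\subseteq\mathcal D_C\subseteq\mathcal D_L$.

Let $F_S$, $F_C$ and $F_L$ be the sets of signal vectors that the corresponding classes forbid. They consist, respectively, of the vectors outside $\operatorname{supp}p$, the pairs that join two components, and the vectors with a locally impossible coordinate.

### 4.1 The Defenders' Strategy

A safe class provides an observable score that dominates the loss.

**Proposition 1.**

1. If $\mathcal D_J$ is safe, then $v\le K\phi$ for some $\phi$ with $\mathbb E_p\phi=0$.
2. If $\mathcal D_M$ is safe, then $v\le K\sum_i\alpha_i$ for some local functions $\alpha_i(o^i)$ with $\mathbb E_p\alpha_i=0$.
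3. If $\mathcal D_{MS}$ is safe, then $v\le K(\sum_i\alpha_i+B\mathbf 1_{F_S})$ for such $\alpha_i$ and some $B\ge0$.
4. If $\mathcal D_\ast$ is safe, where $\ast\in\{S,C,L\}$, then $v\le B\,K\mathbf 1_{F_\ast}$ for some $B\ge0$.

Section 4.4 turns these scores into protocols with the following guarantees.

**Proposition 2.** The following bounds hold for every $N$, except that (g) requires $N=2$.

| | Safe classes | $D(\gamma,k)\lesssim$ |
|---|---|---|
| (a) | none required | $\gamma$ |
| (b) | $\mathcal D_J$ | $\gamma/k+\gamma/\sqrt{k\lambda}$ |
| (c) | $\mathcal D_{MS}$ | $\gamma/k+\sqrt\gamma$ |
| (d) | $\mathcal D_S$ | $\gamma/k$ |
| (e) | $\mathcal D_M$ | $\sqrt\gamma$ |
| (f) | $\mathcal D_M$ and $\mathcal D_S$ | $\gamma/(k\lambda)$ |
| (g) | $\mathcal D_M$ and $\mathcal D_C$ | $\sqrt{\gamma/k}$ |
| (h) | $\mathcal D_L$ | $1$ |

### 4.2 Adversarial Strategy

The adversary mixes a harmful $\tau$ into $\pi$ with a small weight. The main difficulty is to show that no interactive protocol can notice this.

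**Proposition 3 (information inequality).** Let $(X_t,Y_t)_{t\le n}$ be i.i.d. with law $\mu$ on a finite set $\mathcal X\times\mathcal Y$. Let $G$ be a set of pairs, each of mass at least $\delta>0$. Assume that the two ends of every pair in $\operatorname{supp}\mu$ are joined by a path in the bipartite graph $G$. Let $s$ satisfy $\mathbb E[s(X_1,Y_1)\mid X_1]=\mathbb E[s(X_1,Y_1)\mid Y_1]=0$.

Partition $\mathcal X^n\times\mathcal Y^n$ into rectangles, and let $\Pi$ be the rectangle that contains the sample. Then

$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_{t=1}^ns(X_t,Y_t)\,\Big|\,\Pi\Big]\Big)^2\Big]\le C\,\|s\|^2_{L^2(\mu)}\,H(\Pi),$$

where $C$ depends only on $\delta$, $|\mathcal X|$ and $|\mathcal Y|$.

The left side is the Fisher information of $\Pi$ in the direction with score $s$. The bound does not depend on $n$ or on the masses of pairs outside $G$. Taking $G=\operatorname{supp}\mu$ shows that it applies to every $\mu$.

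Call $\operatorname{supp}p$ *connected* if any two of its points are joined, within $\operatorname{supp}p$, by steps that change one defender's signal at a time.

**Proposition 4.** Partition the signal sequences of length $n$ into at most $e^b$ rectangles. For $0\le\varepsilon\le1/2$, let $P_\varepsilon$ be the law of the realized rectangle when the signals are i.i.d. with law $(1-\varepsilon)p+\varepsilon p_\tau$.

1. If $\tau\in\mathcal D_{MS}$, and either $N=2$ or $\operatorname{supp}p$ is connected, then $\|P_\varepsilon-P_0\|_{TV}\le C\varepsilon\sqrt b$.
2. If $N=2$ and $\tau\in\mathcal D_C$, then $\|P_\varepsilon-P_0\|_{TV}\le C(\sqrt{\varepsilon b}+\varepsilon\sqrt n)$.

Here $C$ may depend on $\tau$.

*Remark 1.* For independent uniform bits and $\varepsilon\asymp n^{-1/2}$, part 1 gives the $\Omega(n)$ bound for gap Hamming distance. For $p$ uniform on $\{00,01,10\}$, $p_\tau$ concentrated on $11$ and $\varepsilon\asymp1/n$, part 2 gives the $\Omega(n)$ bound for set disjointness.

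**Proposition 5.** Each harmful class gives a lower bound on $1+D(\gamma,k)$ of the following order.

| Harmful class | Order | Valid for |
|---|---|---|
| $\mathcal D_J$ | $\gamma$ | all $N$ |
| $\mathcal D_M$ | $\gamma/k$ | all $N$ |
| $\mathcal D_S$ | $\sqrt\gamma$ | all $N$ |
| $\mathcal D_L$ | $\sqrt{\gamma/k}$ | all $N$ |
| $\mathcal D_{MS}$ | $\gamma/\sqrt{k\lambda}$ | $N=2$, or connected support |
| $\mathcal D_C$ | $\min\{\sqrt\gamma,\gamma/(k\lambda)\}$ | $N=2$ |

These bounds hold even if the defenders share unlimited secret randomness.

### 4.3 Main Results

**Theorem 1.** Let $N=2$. Exactly one row of the following table applies, and it gives the order of $1+D(\gamma,k)$ uniformly over $1\le k\le\gamma$. The last column gives the order of $\min_{1\le k\le\gamma}\{k+D(\gamma,k)\}$ as $\gamma\to\infty$.

| Row | Safe | Harmful | $1+D(\gamma,k)$ | With unit message cost |
|---|---|---|---|---|
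| 1 | – | $\mathcal D_J$ | $\gamma$ | $\gamma$ |
| 2 | $\mathcal D_J$ | $\mathcal D_{MS}$ | $\gamma/k+\gamma/\sqrt{k\lambda}$ | $\gamma^{2/3}/\log^{1/3}\gamma$ |
| 3 | $\mathcal D_{MS}$ | $\mathcal D_M,\mathcal D_S$ | $\gamma/k+\sqrt\gamma$ | $\sqrt\gamma$ |
| 4 | $\mathcal D_S$ | $\mathcal D_M$ | $\gamma/k$ | $\sqrt\gamma$ |
| 5 | $\mathcal D_M$ | $\mathcal D_S$ | $\sqrt\gamma$ | $\sqrt\gamma$ |
| 6 | $\mathcal D_M,\mathcal D_S$ | $\mathcal D_C$ | $\min\{\sqrt\gamma,\gamma/(k\lambda)\}$ | $\sqrt{\gamma/\log\gamma}$ |
| 7 | $\mathcal D_M,\mathcal D_C$ | $\mathcal D_L$ | $\sqrt{\gamma/k}$ | $\gamma^{1/3}$ |
| 8 | $\mathcal D_L$ | – | $1$ | $1$ |

**Theorem 2.** Let $N\ge3$. Rows 1, 3, 4, 5 and 8 hold unchanged, and row 2 holds if $\operatorname{supp}p$ is connected. In the remaining case, where $\mathcal D_M$ and $\mathcal D_S$ are safe and $\mathcal D_L$ is harmful,

$$\sqrt{\gamma/k}\ \lesssim\ 1+D(\gamma,k)\ \lesssim\ \min\{\sqrt\gamma,\gamma/(k\lambda)\}.$$

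If $\operatorname{supp}p$ is a product set, then one of rows 1, 2, 5 and 8 applies, and the classification is complete.

*Remark 2.* In row 2, damage of order $\sqrt\gamma$ requires a number of messages linear in $\gamma$. In rows 3 and 4, order $\sqrt\gamma$ messages suffice. In row 5, communication does not change the order. Rows 2, 6 and 7 correspond to the gap-Hamming, disjointness and equality problems. The factor $\lambda$ appears because the time at which a message is sent carries information.

### 4.4 Implementation of the Detection Mechanism

All protocols raise the alarm in round $\lceil2\gamma\rceil$ at the latest. Those that communicate use a prime $\ell\in[C_0\gamma/k,\,2C_0\gamma/k]$, where $C_0$ is a large constant, and put $m=\lceil\log_2\ell\rceil\asymp\lambda$.

**Timing code.** One message placed within a window of $\lceil\ell^{1/3}\rceil$ rounds encodes a digit in that base. For large $\ell$, any $O(\log\ell)$ bits can therefore be exchanged with $O(1)$ messages in fewer than $\sqrt\ell$ rounds. A one-letter alphabet suffices.

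**Periods.** Time is divided into periods of $\ell$ rounds, unless a period is ended early by a *trigger*. If triggers with threshold $h$ are in use, defender $i$ computes the CUSUM of $\alpha_i(O^i_t)$ from the start of the period. She ends the period with a message when it exceeds $h$. We always take

$$h\ge C_1\sqrt\ell,\qquad C_1=3\sqrt N\max\{1,\max_i\|\alpha_i\|_\infty\}. \tag{2}$$

Every period then lasts at least $\sqrt\ell$ rounds.

After a period has ended, defender 1 tosses fresh coins for one of two standard checks. The check is carried out with the timing code during the next period, and it finishes before a trigger can occur.

- **Sample.** She announces uniform $x,y\in\mathbb F_\ell$. Every defender reports her signals at the positions $x+jy \bmod \ell$, $j=1,\dots,m$, ignoring positions beyond the end of the period. These positions are uniform and pairwise independent.
- **Fingerprint** (for $N=2$). Each defender replaces her signals in the period by the labels of their components in the support graph. She reads this sequence as a polynomial of degree less than $\ell$ over a prime field of size between $2\ell$ and $4\ell$. The two polynomials are compared at a uniform point.

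The protocols for Proposition 2 are as follows.

- **(a)** Wait until round $\lceil2\gamma\rceil$.
- **(b)** Use samples and no triggers. For period $j$, let $\hat S_j$ be $\ell/m$ times the sum of $\phi$ over the sample. Raise the alarm when the CUSUM of $(\hat S_j)$ exceeds $C\ell\sqrt{k/m}$.
- **(c)** Run (d) and (e) together, with the $\alpha_i$ of Proposition 1(3).
- **(d)** Use samples and no triggers. Raise the alarm when a sampled vector lies in $F_S$.
- **(e)** Send nothing. Defender $i$ raises the alarm when her CUSUM of $\alpha_i(O_t^i)$ exceeds $C\sqrt\gamma$.
- **(f)** Run (d) with triggers at threshold $h=\ell/m$.
- **(g)** Use fingerprints, with triggers at $h=C_1\sqrt\ell$. Raise the alarm on a mismatch.
- **(h)** Send nothing. Raise the alarm on a locally impossible signal.

## 5 Worked Examples

### 5.1 Toy Example

Consider the Extended Game of Chicken of Kazari et al., with $v=\mathbb E_\pi u^1-u^1$. The support of their CE is the six-cycle

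$$A_1B_2,\quad B_1B_2,\quad B_1A_2,\quad C_1A_2,\quad C_1C_2,\quad A_1C_2.$$

These profiles have probabilities $\frac1{36},\frac1{36},\frac1{36},\frac13,\frac14,\frac13$ and give Player 1 the payoffs $6,5,1,3,7,9$.

If Player 1 observes her payoff, then $\mathcal D_M$ is safe and $\mathcal D_S$ is harmful, so row 5 applies.

Now suppose that the players see only their recommendations. Alternately adding and subtracting $1/36$ around the cycle preserves both marginals and the support. It changes Player 1's expected payoff by $(6-5+1-3+7-9)/36=-1/12$, so $\mathcal D_{MS}$ is harmful. The two signals together identify the profile, so $\mathcal D_J$ is safe. Row 2 applies, and the cost of protection rises from $\sqrt\gamma$ to $\gamma^{2/3}/\log^{1/3}\gamma$.

### 5.2 Crossing Game

Two drivers either wait ($W$) or go ($G$). The payoffs at $WW,WG,GW,GG$ are $(6,6),(2,7),(7,2),(0,0)$. Let $\pi_3$ be the CE that is uniform on $\{WW,WG,GW\}$, and let $\pi_2$ be the traffic light, uniform on $\{WG,GW\}$.

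Each driver sees her recommendation and possibly a crash sensor. A *noisy* sensor shows 1 at $GG$ and an independent fair bit otherwise. An *exact* sensor shows 1 precisely at $GG$.

| CE | Loss | Sensors | Row |
|---|---|---|---|
| $\pi_3$ | $5-u^1$ | none | 3 |
| $\pi_3$ | $\mathbf 1_{GG}$ | none | 4 |
| $\pi_3$ | $\mathbf 1_{GG}$ | noisy | 6 |
| $\pi_2$ | $\mathbf 1_{GG}$ | noisy | 7 |
| $\pi_2$ | $\mathbf 1_{GG}$ | exact | 8 |

Without sensors, moving equal masses from $WG$ and $GW$ to $WW$ and $GG$ is harmful and preserves the marginals. The support graph of $\pi_3$ is a tree, so $\mathcal D_{MS}=\{\pi_3\}$.

With noisy sensors, any mass on $GG$ changes the marginals. A crash stays within the single component of the support graph under $\pi_3$, but it joins the two components under $\pi_2$.

Row 1 arises when the loss depends on a third player's action that neither defender observes. Thus all eight regimes occur.

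## 6 Conclusion

For two cooperating defenders, the order of the damage that a compromised mediator can do is determined by which features of the signal law a harmful attack can preserve. Local CUSUM tests, timed samples and fingerprints attain this order in every finite game. The information inequality shows that more elaborate interaction gains at most a constant factor.

The constants remain open, as does the case of defenders who may lie. For three or more defenders, two cases are unresolved: row 2 with disconnected support, and the gap displayed in Theorem 2.

## Appendix: Proofs of Theorems and Propositions

### A.1 Proof of Proposition 1

If $\mathcal D_J$ is safe, the program $\max\{v(\tau):\tau\ge0,\ p_\tau=p\}$ has value $0$, attained at $\pi$. Its dual is $\min\{\mathbb E_p\phi:K\phi\ge v\}$, which gives (1). Constraining only the marginals gives (2), after shifting constants among the $\alpha_i$.

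For (3), apply (2) to the set of profiles with $K(F_S\mid a)=0$, which contains $\operatorname{supp}\pi$. Then choose $B$ large enough to cover the finitely many other profiles.

For (4), a profile with $K(F_\ast\mid a)=0$ belongs, as a point mass, to $\mathcal D_\ast$, and so has $v(a)\le0$. Again a large $B$ covers the rest. ∎

### A.2 Proof of Proposition 2

Put $n=\lceil2\gamma\rceil$. A protocol is admissible if, under the honest mediator, it stops before round $n$ with probability at most $1/2$ and sends at most $k$ messages in expectation.

Fix an attack, condition on $T\ge\nu$, and put $\sigma=T\wedge\nu'$. If $v\le K\phi$ and the indicator $I_t$ is determined before round $t$, then

$$\mathbb E[I_tv(a_t)]\le\mathbb E[I_t\phi(O_t)]. \tag{3}$$

This applies in particular to $I_t=\mathbf 1\{t\le\sigma\}$.

**Protocols without messages.** Part (a) is immediate. In (h), at most one signal in $F_L$ occurs up to $T$, so (3) bounds the damage by $B$. In (e), inequality (1) gives admissibility. Moreover $\sum_{t=\nu}^\sigma\alpha_i(O_t^i)\le C\sqrt\gamma+\|\alpha_i\|_\infty$ on every path, so (3) gives the bound.

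If $k$ is below a fixed constant $k_0$, parts (b)–(d) follow from (a), and parts (f) and (g) follow from (e). Assume from now on that $k\ge k_0$.

**Message count.** Take $C_0$ large enough that $h=\ell/m$ satisfies (2). By (1) and (2), an honest period has full length with probability at least $1/2$. By Wald's identity, the expected number of periods started by round $n$ is at most $2(n/\ell+1)$. Each period uses a number of messages bounded independently of $\ell$. The expected total is therefore at most $k$ once $C_0$ and $k_0$ are large.

**Part (b).** Under the honest mediator the $\hat S_j$ are independent and centered, with variance at most $2\ell^2\|\phi\|_\infty^2/m$. There are $O(k)$ of them, so (1) gives admissibility.

Under attack, let $S_j$ be the sum of $\phi(O_t)$ over period $j$, and let $\mathcal J$ be the set of periods contained in $[\nu,\sigma]$. The event $j\in\mathcal J$ is determined before the sample of period $j$ is drawn, and $\hat S_j$ is conditionally unbiased for $S_j$. Hence

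$$\mathbb E\sum_{j\in\mathcal J}S_j=\mathbb E\sum_{j\in\mathcal J}\hat S_j .$$

All estimates in $\mathcal J$ except possibly the last were processed without an alarm, so their sum is at most the threshold. The last estimate and the two incomplete periods contribute at most $3\ell\|\phi\|_\infty$. By (3), the damage is $O(\ell\sqrt{k/m}+\ell)$, as required.

**Parts (d), (f) and (g).** Let $F=F_S$ in (d) and (f), and $F=F_C$ in (g). Put $h=\ell$ in (d). Under the honest mediator these checks never fail.

If a period contains $J$ signals in $F$, its check fails with conditional probability at least $\frac12\min\{J/h,1\}$. For a sample, the number of hits has mean $\bar J=Jm/\ell\ge J/h$ and second moment at most $\bar J+\bar J^2$. It is therefore positive with probability at least $\bar J/(1+\bar J)$. For a fingerprint with $J\ge1$, the two polynomials differ, so they disagree at half of the points or more.

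Let $J_j$ count the signals in $F$ during the part of period $j$ that lies in $[\nu,\sigma]$. A failed check stops play before the next period ends. Among the periods that end by $\sigma$, at most one therefore has a failing check. Adding the one possibly incomplete period gives

$$\mathbb E\sum_j\min\{J_j/h,1\}\le3. \tag{4}$$

Call a round in $[\nu,\sigma]$ *early* if fewer than $h$ signals in $F$ have occurred before it in its period, counting from $\nu$. Call it *late* otherwise. This status is determined before the round.

The early rounds of period $j$ contain at most $2h\min\{J_j/h,1\}$ signals in $F$. By Proposition 1(4), (3) and (4), the expected damage in early rounds is at most $6Bh$.

In (d) there are no late rounds. In (f) and (g), the late rounds of period $j$ form an interval, which is empty unless $J_j\ge h$. The trigger bounds the sum of $\alpha_i(O^i_t)$ over this interval by $h+\|\alpha_i\|_\infty$. By Proposition 1(2), (3) and (4), the expected damage in late rounds is $O(h)$.

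The total is $O(h)$, and the three choices of $h$ give the three bounds.

**Part (c).** Additional alarms do not affect (4). With $h=\ell$, it bounds the expected number of signals in $F_S$ by $3\ell$. The local CUSUM tests bound the sums of the $\alpha_i$ by $O(\sqrt\gamma)$. Now apply Proposition 1(3) and (3). ∎

### A.3 Proof of Proposition 3

Call a function of the form $\alpha(x)+\beta(y)$ *separable*. The hypothesis on $s$ says that it is orthogonal in $L^2(\mu)$ to all separable functions. Write $\|\cdot\|$ for the norm of $L^2(\mu)$.

For $I\subseteq[n]$ and a random variable $W$, put $S_I=\sum_{t\in I}s(X_t,Y_t)$ and

$$V(I\mid W)=\min_{\alpha,\beta}\ \mathbb E\big(S_I-\alpha(X_I,W)-\beta(Y_I,W)\big)^2 .$$

Let $W_t=(\Pi,X_{<t},Y_{>t})$.

**Lemma 1.** $V([n]\mid\Pi)\ge\sum_{t=1}^nV(\{t\}\mid W_t)$.

*Proof.* Put $U_t=(\Pi,X_{<t})$. It suffices to prove

$$V([t,n]\mid U_t)\ge V(\{t\}\mid W_t)+V([t+1,n]\mid U_{t+1})$$

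and to sum over $t$.

Because $\Pi$ is a rectangle, the law of $(X_{\ge t},Y_{\ge t})$ given $U_t$ is proportional to $f(x_{\ge t})\,g(y_{\ge t})\prod_{j\ge t}\mu(x_j,y_j)$ for some $f$ and $g$. Consequently, $Y_t$ and $X_{>t}$ are conditionally independent given $Z=(U_t,X_t,Y_{>t})$.

For any $\alpha$ and $\beta$, write the residual as $R_1+R_2$, where

$$R_1=s(X_t,Y_t)-\beta(Y_{\ge t},U_t),\qquad R_2=S_{[t+1,n]}-\alpha(X_{\ge t},U_t).$$

Given $Z$, the term $R_1$ depends only on $Y_t$, and $R_2$ depends only on $X_{>t}$. Hence

$$\mathbb E(R_1+R_2)^2\ge\mathbb E\big(R_1-\mathbb E[R_1\mid Z]\big)^2+\mathbb E\big(R_2-\mathbb E[R_2\mid Z]\big)^2 .$$

Since $Z=(X_t,W_t)$, the first term is at least $V(\{t\}\mid W_t)$. Since also $Z=(Y_{>t},U_{t+1})$, the second is at least $V([t+1,n]\mid U_{t+1})$. ∎

**Lemma 2.** Let $(X,Y)\sim\mu$. Let $W$ be a finite random variable with $P(W=w\mid x,y)=f_w(x)g_w(y)$ on $\operatorname{supp}\mu$, and put $\iota=I(Y;W\mid X)+I(X;W\mid Y)$. Then

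$$\|s\|^2-\min_{\alpha,\beta}\mathbb E\big(s(X,Y)-\alpha(X,W)-\beta(Y,W)\big)^2\le C\|s\|^2\iota .$$

*Proof.* Discard symbols of probability zero, and assume first that $G$ is connected. Let $\rho_w(x,y)=P(w\mid x,y)/P(w)$ be the density of the posterior law with respect to $\mu$. It is a product of a function of $x$ and a function of $y$. Also $\mathbb E\rho_W(z)=1$ for every fixed $z\in\operatorname{supp}\mu$. Put $d_w=\max_{e\in G}|\rho_w(e)-1|$.

*Step 1: $\mathbb E\,d_W^2\le C\iota$.* Let $r_w(x)=\sum_y\mu(y\mid x)\rho_w(x,y)$, so that $\sum_x\mu(x)r_w(x)=1$. For $(x,y)\in G$, Pinsker's inequality gives

$$I(Y;W\mid X)\ \ge\ \mathbb E\,\frac{\mu(x,y)^2\big(\rho_W(x,y)-r_W(x)\big)^2}{2\mu(x)r_W(x)}\ \ge\ \frac{\delta^2}2\,\mathbb E\big(\rho_W(x,y)-r_W(x)\big)^2,$$

where $0/0=0$. The same bound holds with the roles of $x$ and $y$ exchanged.

Walking along the connected graph $G$, we find that all the variables $\rho_W(e)$, $e\in G$, and $r_W(x)$ are within $C\sqrt\iota$ of each other in $L^2$. A convex combination of the $r_W(x)$ equals $1$, so all of them are within $C\sqrt\iota$ of $1$.

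*Step 2: pairs outside $G$.* Call $w$ *good* if $d_w\le\eta$, for a small constant $\eta$, and *bad* otherwise. For $z=(x,y)\in\operatorname{supp}\mu$, take a simple path $e_1,\dots,e_{2j+1}$ from $x$ to $y$ in $G$. For good $w$, the product form gives

$$\rho_w(z)=\prod_i\rho_w(e_i)^{(-1)^{i+1}}=1+\sum_i(-1)^{i+1}\big(\rho_w(e_i)-1\big)+O(d_w^2).$$

In particular, $|\rho_w(z)-1|\le Cd_w\le1/2$ if $\eta$ is small enough.

The variables $\rho_W(z)-1$ and $\rho_W(e_i)-1$ all have mean zero. The mean of each over the bad event is thus minus its mean over the good event. Therefore

$$\mathbb E\big[(\rho_W(z)-1)\mathbf 1_{\rm bad}\big]=\sum_i(-1)^{i+1}\mathbb E\big[(\rho_W(e_i)-1)\mathbf 1_{\rm bad}\big]+O(\mathbb E\,d_W^2).$$

On the bad event, $|\rho_W(e_i)-1|\le d_W^2/\eta$ and $1\le d_W^2/\eta^2$. Step 1 now gives

$$\mathbb E\big[\rho_W(z)\mathbf 1_{\rm bad}\big]\le C\iota\qquad\text{for every }z\in\operatorname{supp}\mu. \tag{5}$$

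*Step 3: projection.* Let $Q_w$ be the squared norm, in $L^2(\rho_w\mu)$, of the projection of $s$ onto the separable functions. The left side of the lemma equals $\mathbb E\,Q_W$.

For bad $w$, use $Q_w\le\sum_z\mu(z)\rho_w(z)s(z)^2$. By (5), the bad values contribute at most $C\iota\|s\|^2$.

For good $w$ and separable $\psi$, orthogonality gives

$$|\mathbb E_\mu[\rho_ws\psi]|=|\mathbb E_\mu[(\rho_w-1)s\psi]|\le Cd_w\|s\|\,\|\psi\|\le\sqrt2\,Cd_w\|s\|\,\|\psi\|_{L^2(\rho_w\mu)}.$$

Hence $Q_w\le2C^2d_w^2\|s\|^2$, and Step 1 completes the connected case.

If $G$ has several components, condition on the component, which is a function of $X$ and also of $Y$. The hypotheses hold for each conditional law. Both $\iota$ and the left side of the lemma are the averages of their conditional versions. Each component has mass at least $\delta$, so each conditional second moment of $s$ is at most $\|s\|^2/\delta$. Averaging proves the lemma. ∎

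We now finish the proof of the proposition. Given $(X_t,Y_t)$ and the values of $X_{<t}$ and $Y_{>t}$, the variables $X_{>t}$ and $Y_{<t}$ are independent. Since $\Pi$ is a rectangle, $W_t$ has the product form required by Lemma 2.

Independence of the coordinates gives

$$I(Y_t;W_t\mid X_t)=I(Y_t;\Pi\mid X_{\le t},Y_{>t})\le I(Y_t;\Pi\mid X_{[n]},Y_{>t}).$$

By the chain rule, these terms sum to at most $I(Y_{[n]};\Pi\mid X_{[n]})\le H(\Pi)$. By symmetry, $\sum_tI(X_t;W_t\mid Y_t)\le H(\Pi)$.

Taking $\alpha=\mathbb E[S_{[n]}\mid\Pi]$ and $\beta=0$ in the definition of $V$, and then applying the two lemmas, we obtain

$$n\|s\|^2-\mathbb E\big(\mathbb E[S_{[n]}\mid\Pi]\big)^2\ \ge\ V([n]\mid\Pi)\ \ge\ n\|s\|^2-2C\|s\|^2H(\Pi).\qquad∎$$

### A.4 Proof of Proposition 4

Put $q=p_\tau$ and $\mu_\theta=(1-\theta)p+\theta q$ for $0<\theta\le1/2$. The support of $\mu_\theta$ does not depend on $\theta$. Let $g_\theta=(q-p)/\mu_\theta$ on that support. Every event $\mathcal E$ determined by the realized rectangle $\Pi$ satisfies

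$$\Big|\frac d{d\theta}P_\theta(\mathcal E)\Big|=\Big|\mathbb E_\theta\Big[\mathbf 1_{\mathcal E}\sum_tg_\theta(O_t)\Big]\Big|\le\Big\|\mathbb E_\theta\Big[\sum_tg_\theta(O_t)\,\Big|\,\Pi\Big]\Big\|_2. \tag{6}$$

We apply Proposition 3 with $G=\operatorname{supp}p$ and $\delta=\frac12\min_Gp$, noting that $H(\Pi)\le b$.

*Part 1, $N=2$.* The score $g_\theta$ is bounded uniformly in $\theta$. It is orthogonal to the separable functions because $q$ and $p$ have equal marginals. So (6) is at most $C\sqrt b$, and we integrate over $[0,\varepsilon]$.

*Part 1, connected support.* Let $\mathcal V_i$ be the space of functions on $\operatorname{supp}p$ of the form $\alpha_i(o^i)+\beta_i(o^{-i})$. Suppose that $\psi$ belongs to every $\mathcal V_i$. Then $\psi-\sum_i\alpha_i$ is unchanged by steps that alter one signal, so it is constant. Thus $\bigcap_i\mathcal V_i$ consists of the sums of local functions.

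The signed measure $q-p$ annihilates these sums. By linear algebra, $q-p=\sum_i\zeta_i$, where $\zeta_i$ is supported on $\operatorname{supp}p$ and annihilates $\mathcal V_i$. Apply Proposition 3 to the bounded score $\zeta_i/\mu_\theta$, with defender $i$ as one party and all the others as the second. Summing over $i$ bounds (6) by $C\sqrt b$ again.

*Part 2.* In $L^2(\mu_\theta)$, write $g_\theta=s+\varphi$, where $\varphi$ is the projection of $g_\theta$ onto the separable functions. Then $\varphi$ has mean zero, and $\|s\|^2\le\|g_\theta\|^2\le C/\theta$.

Let $\psi$ be separable and $z\in\operatorname{supp}q$. Because $\tau\in\mathcal D_C$, the value $\psi(z)$ is an alternating sum of the values of $\psi$ along a path in $G$. Hence $|\psi(z)|\le C\|\psi\|$, and

$$|\langle g_\theta,\psi\rangle|=|\mathbb E_q\psi-\mathbb E_p\psi|\le C\|\psi\|.$$

It follows that $\|\varphi\|\le C$.

The contribution of $\varphi$ to (6) is at most $C\sqrt n$. The path hypothesis of Proposition 3 holds because $\tau\in\mathcal D_C$, so the contribution of $s$ is at most $C\sqrt{b/\theta}$. Integrating over $[0,\varepsilon]$ proves the claim. ∎

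### A.5 Proof of Proposition 5

Fix an admissible protocol. We first find a quiet window, by an averaging argument like that of Lai (1998).

**Lemma 3.** For every $n\ge1$ there is a $\nu$ with $P(T\ge\nu)>0$ and the following property. Under the honest mediator, given $T\ge\nu$, the window $[\nu,\nu+n-1]$ contains the alarm with probability at most $2n/\gamma$, and contains at most $2nk/\gamma$ messages in expectation.

*Proof.* Give $\nu_j=1+jn$ the weight $P(T\ge\nu_j)$, for $j\ge0$. The total weight is finite and at least $\mathbb E[T]/n$. Let $A_j$ and $M_j$ be the conditional alarm probability and the conditional expected message count of window $j$. Their weighted sums are $1$ and $\mathbb E[M]$.

The weighted average of $\gamma A_j+(\gamma/k)M_j$ is therefore at most $n(\gamma+\mathbb E[T])/\mathbb E[T]\le2n$. Some $j$ does at least as well as the average. ∎

Fix a harmful $\tau$ in the class under consideration. During the window, the adversary draws profiles independently from $(1-\varepsilon)\pi+\varepsilon\tau$. Since $a_t$ is independent of $\{T\ge t\}$, the damage is at least

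$$\varepsilon\,v(\tau)\,n\cdot P_\varepsilon(\text{no alarm in the window}\mid T\ge\nu). \tag{7}$$

We choose $n$ and $\varepsilon$ so that this probability is at least $1/2$.

Let $\mathcal H$ consist of everything that happened before $\nu$, together with all of the defenders' coins, private or shared. Given $T\ge\nu$, the law of $\mathcal H$ does not depend on $\varepsilon$, and the signals in the window are independent of $\mathcal H$. Given $\mathcal H$, the protocol is deterministic. All the total variation bounds below hold for each value of $\mathcal H$ and are then averaged.

Put $\eta=1/(32N)$. Whenever the $n$ chosen below is zero, the claimed order is $O(1)$ and there is nothing to prove.

**Classes $\mathcal D_J$ and $\mathcal D_S$.** Take $n=\lfloor\eta\gamma\rfloor$, so that the honest alarm probability is at most $2\eta$. For $\mathcal D_J$, take $\varepsilon=1$, which leaves the signal law unchanged. For $\mathcal D_S$, take $\varepsilon=c/\sqrt n$. The relative entropy between the two laws of the window is at most $n\varepsilon^2\chi^2(p_\tau\|p)$, so their total variation distance is at most $1/4$ for small $c$. Formula (7) gives the orders $\gamma$ and $\sqrt\gamma$.

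**Classes $\mathcal D_M$ and $\mathcal D_L$.** Take $n=\lfloor\eta\gamma/k\rfloor$. Let $B_i$ be the event that defender $i$ would speak or raise the alarm in the window if she heard nothing. It depends only on $\mathcal H$ and her own signals. The union $\bigcup_iB_i$ is exactly the event that someone speaks or raises the alarm. Hence $P_0(B_i)\le4\eta$.

For $\mathcal D_M$, take $\varepsilon=1$, which leaves each $P(B_i)$ unchanged. For $\mathcal D_L$, take $\varepsilon=c/\sqrt n$. The same entropy bound, applied to the marginals, shows that each $P(B_i)$ increases by at most $1/(4N)$. In both cases $P_\varepsilon(\bigcup_iB_i)\le1/2$. Formula (7) gives the orders $\gamma/k$ and $\sqrt{\gamma/k}$.

**Classes $\mathcal D_{MS}$ and $\mathcal D_C$.** Take $n=\lfloor\eta\gamma\rfloor$. Record the messages and alarms in the window, and cut the record off after the first round by which an alarm or $k$ messages have occurred. Let $\mathcal E$ be the event that this happens. Lemma 3 and Markov's inequality give $P_0(\mathcal E)\le4\eta$.

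A record fills at most $\lceil k\rceil+N$ of the $Nn$ slots indexed by round and defender, each with one of boundedly many symbols. The bound $\sum_{j\le r}\binom xj\le(ex/r)^r$ for $r\le x$ shows that there are at most $e^b$ records, with $b\le Ck\lambda$. Given $\mathcal H$, the records partition the signal sequences into rectangles.

Take $\varepsilon=c/\sqrt{k\lambda}$ for $\mathcal D_{MS}$, and $\varepsilon=c\min\{\gamma^{-1/2},(k\lambda)^{-1}\}$ for $\mathcal D_C$. For small $c$, Proposition 4 gives $P_\varepsilon(\mathcal E)\le4\eta+1/4\le1/2$. Formula (7) gives the two remaining orders. ∎

### A.6 Proof of Theorems 1 and 2

The inclusions after Definition 1 show that the eight rows are exclusive and exhaustive for $N=2$.

For rows 1 to 8, the upper bounds are, in order, parts (a), (b), (c), (d), (e), the smaller of (e) and (f), (g) and (h) of Proposition 2. The lower bounds follow from Proposition 5, applied to the harmful classes of each row. In row 2 we also use that $\mathcal D_M\supseteq\mathcal D_{MS}$ is harmful.

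For the last column, take

- $k\asymp\gamma^{2/3}/\log^{1/3}\gamma$ in row 2;
- $k\asymp\sqrt\gamma$ in rows 3 and 4;
- $k\asymp\sqrt{\gamma/\log\gamma}$ in row 6;
- $k\asymp\gamma^{1/3}$ in row 7;
- $k=1$ in the other rows.

A larger $k$ costs at least as much in messages. A smaller $k$ cannot reduce the damage, because $D$ is nonincreasing in $k$. This proves Theorem 1.

For $N\ge3$, the same propositions give the stated rows and the displayed bounds. If $\operatorname{supp}p$ is a product set, then it is connected and $\mathcal D_S=\mathcal D_L$. It follows that $\mathcal D_{MS}=\mathcal D_M$, which leaves only rows 1, 2, 5 and 8. This proves Theorem 2. ∎
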